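\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\U}{\mathcal U}
\newcommand{\I}{\mathcal I}
\newcommand{\B}{\mathcal B}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\poly}{poly}

\title{Bandit Submodular Maximization under Matroid Constraints:\\ A Short Proof via Stationarity}
\author{Claude}
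\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wan and Zhang proved that adversarial monotone submodular rewards on a rank-$k$ matroid with $n$ elements admit expected $(1-1/e)$-regret $\widetilde O(n^{1/3}k^{2/3}T^{2/3})$, in oracle-polynomial time and with one feasible value query per round. We give a short proof of their theorem, with the explicit bound $6(nk^2\log(en))^{1/3}T^{2/3}$.

Their proof follows a potential along a nonhomogeneous Poisson process of base exchanges. We run the exchanges as an ordinary Markov chain and stop it at a uniformly random step. A telescoping sum shows that one more exchange then barely improves any bounded potential on average, and this is all that the local-search argument for $1-1/e$ needs. What remains is full-information online linear optimization with bounded gains.
\end{abstract}

\tableofcontents

\section{Introduction}
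\label{sec:intro}

Monotone submodular functions describe rewards with diminishing returns, and matroids describe budgets, quotas and other independence requirements. When the function is known, the best polynomial-time approximation factor for maximizing it over a matroid is $1-1/e$. This factor can be reached by continuous greedy \citep{calinescu2011}, by non-oblivious local search \citep{filmusward2014}, or by a Poisson process of base exchanges \citep{ganz2026}.

In the adversarial bandit version, the function changes from round to round and the learner sees only the value of the set it plays. That set must be independent, even when it is played only to gather information. This is the main difficulty, because the usual marginal values involve dependent sets. \citet{wanzhang2026} overcame it for general matroids by driving the Poisson process with \emph{balanced fractional exchanges}. The later proof of \citet{quinn2026} combines the same exchanges with a variant of that process. We ask:
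\begin{quote}
\emph{Is the Poisson process needed to learn over a matroid from feasible queries?}
\end{quote}
It is not. Its role can be played by the fact that a Markov chain, observed at a uniformly random step, is almost stationary.

\paragraph{Main result.}
We prove the main theorem of \citet{wanzhang2026} in the following form. The model is specified in Section~\ref{sec:prelim} and the parameters in Theorem~\ref{thm:regret}.

\begin{theorem}
\label{thm:main}
For every matroid of rank $k$ on $n$ elements and every horizon $T$, there is a randomized algorithm that queries one independent set per round, uses $T\cdot\poly(n)$ operations and independence-oracle calls in total, and guarantees
\[
\left(1-\frac1e\right)\max_{O\in\B}\sum_{t=1}^Tf_t(O)-\E\left[\sum_{t=1}^Tf_t(S_t)\right]
\le 6\bigl(nk^2\log(en)\bigr)^{1/3}T^{2/3}.
\]
\end{theorem}

This is their bound without its factor $(\log T)^{2/3}$. The rate is not new, since \citet{quinn2026} remove all logarithms. Our contribution is the proof.

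\subsection{Technical Overview}
\label{sec:overview}

The learner maintains a point $x$ of the base polytope. A balanced exchange is a random move between bases that inserts element $j$ with probability $x_j/k$ and deletes a uniformly distributed element of the current base.

\paragraph{Stationarity in place of local optimality.}
Local search obtains $1-1/e$ at a base where no exchange increases a certain potential. A bandit learner cannot look for such a base, because the potential depends on a reward it has not seen. However, the analysis only needs a \emph{random} exchange not to increase the potential \emph{on average}. For a base drawn from a stationary distribution of the exchange chain, this holds for all potentials at once. No knowledge of the reward is required.

No mixing estimate is required either. If the chain is stopped at a uniformly random one of $N$ steps, the expected increase of a potential in the next step is at most $1/N$ times its range. For the stopped base $A$, a reward $f$ and any base $O$, this gives
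\[
(1-1/e)f(O)-\E f(A)\le\ip{\1_O-x}{g}+k^2/N,
\]
where each $g_j$ is a weighted average of differences between the values of two independent sets.

\paragraph{From bandit feedback to full information.}
We keep $x$ and $A$ fixed during a block of rounds. In $2n$ randomly placed rounds we measure one difference for each element, and in the others we play $A$. This estimates the whole vector $g$, for the average reward of the block, by a vector in $[-1,1]^n$. Multiplicative weights on the base polytope finishes the proof.

\paragraph{Comparison with the original proof.}
From \citet{wanzhang2026} we keep the balanced exchanges, whose existence we reprove in a few lines, and the idea of measuring the gain of an inserted element after removing its partner. We do not need the Poisson process, its event-sum identity and generator, the cap on the number of events and its overflow analysis, the shrunken polytope, or importance weights and their second moments. Beyond basic matroid facts, we import only maximum flow and the standard properties of entropy projection. The original proof uses both.

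\subsection{Related Work}

\paragraph{Offline submodular maximization.}
The weight $e^{s-1}$ in Theorem~\ref{thm:linear} comes from the potential of \citet{filmusward2014}, which in our notation is a multiple of $\int_0^1e^{s-1}F_s(A)\,ds/s$. Its continuous counterpart is due to \citet{zhang2022}. The proof of Lemma~\ref{lem:exchange} is the usual Hall-type argument for the exchange theorem of \citet{brualdi1969}, with fractional supplies. Averaging over time to approach stationarity is the classical Krylov--Bogolyubov device.

\paragraph{Adversarial bandit submodular maximization.}
\citet{streeter2008} treated cardinality constraints, and \citet{wan2023} used a non-oblivious potential for partition matroids. \citet{nikolaou2026} recently obtained $\sqrt T$ regret for cardinality constraints. For general matroids, \citet{quinn2026} combine balanced exchanges with the Poisson process of \citet{kulik2026} and an adaptive importance-weighted learner. Their results also cover noisy observations and nonmonotone rewards. In their terminology, which builds on \citet{pedramfar2024}, Theorem~\ref{thm:linear} is a feasible linearization with a small additive error.

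\paragraph{Online linear optimization.}
Blocks with randomly placed exploration rounds appear in \citet{awerbuch2008} and were applied to submodular rewards by \citet{zhang2019}. Our update is the Component Hedge rule of \citet{koolen2010}, made efficient on base polytopes by \citet{suehiro2012}.

\subsection{Paper Organization}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:walk} defines the stopped walk and proves the linear inequality above. Section~\ref{sec:algorithm} turns that inequality into the regret bound.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Submodular functions.}
Let $\U$ be a set of $n$ elements. We write $S+j$ for $S\cup\{j\}$, $S-j$ for $S\setminus\{j\}$, and $\1_S$ for the indicator vector of $S$. For any set function $H$, put $H(j\mid S)=H(S+j)-H(S)$. A \emph{reward} is a monotone submodular function $f:2^{\U}\to[0,1]$ with $f(\varnothing)=0$. Thus $0\le f(j\mid S)\le f(j\mid R)$ whenever $R\subseteq S$, and an average of rewards is a reward. Adding the elements of a set $O$ to $S$ one at a time shows that
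\begin{equation}
f(O)\le f(S\cup O)\le f(S)+\sum_{j\in O}f(j\mid R_j)
\qquad\text{for any sets }R_j\subseteq S.
\label{eq:submodular}
\end{equation}

\paragraph{Matroids.}
The matroid $\M=(\U,\I)$ has rank $k\ge1$ and is given by an independence oracle. Loops can never be played, so we delete them. Let $\B$ be the set of bases and $P=\operatorname{conv}\{\1_B:B\in\B\}$ the base polytope. Write $x(J)=\sum_{j\in J}x_j$. Every $x\in P$ satisfies $x(\U)=k$ and $x(J)\le\rank(J)$ for all $J\subseteq\U$, because every vertex does.

\paragraph{Bandit protocol.}
Rewards $f_1,\ldots,f_T$ are fixed in advance and hidden from the learner. In round $t$ the learner plays a set $S_t\in\I$, earns $f_t(S_t)$, and sees nothing else. With $\alpha=1-1/e$, its regret is
\[
\Reg(T)=\alpha\max_{O\in\B}\sum_{t=1}^Tf_t(O)-\E\sum_{t=1}^Tf_t(S_t).
\]
Like \citet{wanzhang2026}, we measure running time in the real-arithmetic oracle model.

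\paragraph{Multilinear extension.}
We need the multilinear extension only along rays. For $s\in[0,1]$, let $X_s$ contain each element of $\U$ independently with probability $s$. It is drawn independently of the sets with which it is intersected. Given a reward $f$, define
\[
F_s(S)=\E f(S\cap X_s),
\qquad
\Delta_s(j,S)=\E f(j\mid S\cap X_s).
\]

\begin{lemma}
\label{lem:rays}
For every set $S$ and every $j\notin S$,
\[
F_s(j\mid S)=s\,\Delta_s(j,S),
\qquad
\frac{d}{ds}F_s(S)=\sum_{i\in S}\Delta_s(i,S-i),
\qquad
0\le F_s(S)\le s|S|.
\]
\end{lemma}

\begin{proof}
For the first claim, condition on whether $j\in X_s$. For the second, give each $i\in S$ its own inclusion probability $s_i$. The expected value is affine in $s_i$, with slope $\Delta_s(i,S-i)$ when the other probabilities equal $s$, so the chain rule applies. For the third, $f(S\cap X_s)$ is at most $1$ and vanishes unless $X_s$ meets $S$, which has probability at most $s|S|$.
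\end{proof}

\section{Randomly Stopped Base Walk}
\label{sec:walk}

Throughout this section, $x\in P$ is a fixed point with positive coordinates. We begin with the balanced fractional exchanges of \citet{wanzhang2026}.

\begin{lemma}
\label{lem:exchange}
For every base $A$, one maximum-flow computation gives numbers $Q_A(i,j)\ge0$, for $i\in A$ and $j\in\U$, that vanish unless $A-i+j\in\B$ and satisfy
\[
\sum_{j\in\U}Q_A(i,j)=1\quad(i\in A),
\qquad
\sum_{i\in A}Q_A(i,j)=x_j\quad(j\in\U).
\]
\end{lemma}

\begin{proof}
Form a bipartite graph on $\U$ and a copy of $A$, with an arc of infinite capacity from $j$ to $i$ whenever $A-i+j\in\B$. Join a source to each $j$ with capacity $x_j$, and each $i$ to a sink with capacity $1$.

Every $j$ is spanned in $\M$ by its neighbors. Indeed, if $j\in A$ it is its own neighbor, and otherwise its neighbors are the other elements of the unique circuit in $A+j$. Hence the neighborhood $\Gamma(J)$ of any $J\subseteq\U$ satisfies $|\Gamma(J)|\ge\rank(J)\ge x(J)$. A finite cut whose source side meets $\U$ in $J$ therefore has capacity at least $x(\U\setminus J)+|\Gamma(J)|\ge k$. So there is a flow of value $k$, and it saturates all source and sink arcs. Let $Q_A(i,j)$ be its value on the arc from $j$ to $i$.
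\end{proof}

\paragraph{The walk.}
Fix a deterministic flow algorithm, so that $Q_A$ is determined by $A$ and $x$. A \emph{step} from $A$ draws $(i,j)$ with probability $Q_A(i,j)/k$ and moves to the base $A-i+j$. By the row sums, $i$ is uniform in $A$. By the column sums, each $j$ is drawn with probability $x_j/k$. Let $A_0,A_1,\ldots$ be the resulting Markov chain, started at an arbitrary fixed base $A_0$.

For an integer $N\ge1$, the procedure $\textsc{Walk}(x,N)$ does the following.
\begin{enumerate}
\item Draw $m$ uniformly from $\{0,\ldots,N-1\}$, take $m$ steps, and set $A=A_m$.
\item For each $j\in\U$, draw $i\in A$ with probability $Q_A(i,j)/x_j$ and set $C_j=A-i$.
\end{enumerate}
It returns $A$ and $(C_j)_{j\in\U}$ after at most $N$ flow computations and no value queries. The set $C_j$ is distributed as the part of $A$ that survives the deletion in the next step, given that this step inserts $j$. In particular,
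\begin{equation}
C_j\subseteq A,\qquad C_j+j\in\B,\qquad j\notin C_j,
\label{eq:feasible}
\end{equation}
where the last property holds because $|C_j|=k-1$.

The next lemma says that insertions gain hardly more than deletions lose, for any bounded set function.

\begin{lemma}
\label{lem:stationary}
If $H:2^{\U}\to\mathbb R$ takes values in $[0,h]$ on bases, then the output of $\textsc{Walk}(x,N)$ satisfies
\[
\sum_{j\in\U}x_j\,\E H(j\mid C_j)-\E\sum_{i\in A}H(i\mid A-i)\le\frac{kh}{N}.
\]
\end{lemma}

\begin{proof}
One more step from $A$ changes $H$ by $H(j\mid A-i)-H(i\mid A-i)$. Average the first term by conditioning on $j$, and the second by using that $i$ is uniform in $A$. This shows that the left-hand side is $k$ times the expected change. It therefore equals
\[
\frac kN\sum_{m=0}^{N-1}\E\bigl[H(A_{m+1})-H(A_m)\bigr]
=\frac kN\,\E\bigl[H(A_N)-H(A_0)\bigr]\le\frac{kh}{N}.\qedhere
\]
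\end{proof}

Applying the lemma to the functions $F_s$ bounds the shortfall of $A$ by a linear expression.

\begin{theorem}
\label{thm:linear}
Let $f$ be a reward, let $A$ and $(C_j)$ be the output of $\textsc{Walk}(x,N)$, and define
\begin{equation}
g_j=\int_0^1e^{s-1}\,\E f(j\mid C_j\cap X_s)\,ds
\qquad(j\in\U).
\label{eq:gain}
\end{equation}
Then every base $O$ satisfies
\[
\alpha f(O)-\E f(A)\le\ip{\1_O-x}{g}+\frac{k^2}{N}.
\]
\end{theorem}

\begin{proof}
Put $\phi(s)=\E F_s(A)$ and $v_j(s)=\E\Delta_s(j,C_j)$. These are polynomials in $s$, with $\phi(0)=0$, $\phi(1)=\E f(A)$ and $g=\int_0^1e^{s-1}v(s)\,ds$.

Fix $s\in(0,1]$. Apply Lemma~\ref{lem:stationary} with $H=F_s$ and $h=sk$, and divide by $s$. By Lemma~\ref{lem:rays}, the result is
\[
\ip{x}{v(s)}-\phi'(s)\le\frac{k^2}{N}.
\]
Next, apply \eqref{eq:submodular} with $S=A\cap X_s$ and $R_j=C_j\cap X_s$, and take expectations:
\[
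f(O)-\phi(s)\le\ip{\1_O}{v(s)}.
\]
Adding the two inequalities gives
\[
f(O)-\phi(s)-\phi'(s)\le\ip{\1_O-x}{v(s)}+\frac{k^2}{N}.
\]
Multiply by $e^{s-1}$ and integrate over $[0,1]$. The claim follows from $\int_0^1e^{s-1}ds=\alpha\le1$ and
\[
\int_0^1e^{s-1}\bigl(\phi(s)+\phi'(s)\bigr)\,ds=\bigl[e^{s-1}\phi(s)\bigr]_0^1=\E f(A).\qedhere
\]
\end{proof}

\section{The Stopped-Walk Bandit Algorithm}
\label{sec:algorithm}

It remains to estimate $g$ and to learn $x$. We describe the algorithm, bound the regret of one block, and then sum over blocks.

\subsection{Algorithm Overview}

For a nonnegative vector $u$ and a positive vector $z$, define the relative entropy and the entropy projection by
\[
D(u,z)=\sum_{j\in\U}\left(u_j\log\frac{u_j}{z_j}-u_j+z_j\right)\ge0,
\qquad
\Pi(z)=\operatorname*{arg\,min}_{u\in P}D(u,z),
\]
with $0\log0=0$. The vector $\Pi(z)$ is positive: $P$ contains a positive vector because $\M$ has no loops, and $a\log a$ has slope $-\infty$ at $0$. We use two standard facts. The first is the Pythagorean inequality for Bregman projections \citep[Lemma~11.3]{cesabianchi2006}, which gives
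\begin{equation}
D(u,\Pi(z))\le D(u,z)\qquad(u\in P).
\label{eq:pythagoras}
\end{equation}
The second is that $\Pi(z)$ can be computed with $\poly(n)$ operations and oracle calls \citep{suehiro2012}.

Algorithm~\ref{alg:main} divides the horizon into $M=\lfloor T/L\rfloor$ blocks of $L$ consecutive rounds and updates $x$ once per block.

\begin{algorithm}[ht]
\caption{Stopped-Walk Bandit}
\label{alg:main}
\DontPrintSemicolon
\KwIn{Matroid $\M$; base $A_0$; block length $L\ge2n$; learning rate $\eta\in(0,1]$.}
Set $x_1=\Pi(\1_{\U}/n)$.\;
\For{$b=1,\ldots,M$}{
 Obtain $A$ and $(C_j)_{j\in\U}$ from $\textsc{Walk}(x_b,kL)$.\;
 Draw $s$ uniformly from $[0,1]$, draw $X_s$, and set $R_j=C_j\cap X_s$ for every $j$.\;
 Form a list of $L$ sets: $R_j$ and $R_j+j$ for every $j$, and $L-2n$ copies of $A$.\;
 Play the list in uniformly random order during block $b$.\;
 Let $y_j^-$ and $y_j^+$ be the values observed for the entries $R_j$ and $R_j+j$.\;
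 Set $\wh g_{b,j}=e^{s-1}(y_j^+-y_j^-)$ for every $j$.\;
 Set $x_{b+1}=\Pi\bigl((x_{b,j}\exp(\eta\wh g_{b,j}))_{j\in\U}\bigr)$.\;
}
Play $A_0$ in the remaining $T-ML$ rounds.\;
\end{algorithm}

\paragraph{Computational complexity.}
A block needs at most $kL$ flow computations, one shuffle and one projection. Each flow network is built with at most $kn$ oracle calls. The whole run therefore uses at most $kT$ flows and takes time $T\cdot\poly(n)$.

\subsection{Properties of the Bandit Estimator}

Each round makes exactly one query, and by \eqref{eq:feasible} the queried set is independent. Since observed values lie in $[0,1]$, we have $\wh g_b\in[-1,1]^{\U}$.

\begin{lemma}
\label{lem:block}
For every block $b$ and every base $O$,
\[
\E\sum_{t\text{ in block }b}\bigl(\alpha f_t(O)-f_t(S_t)\bigr)
\le L\,\E\ip{\1_O-x_b}{\wh g_b}+3n.
\]
\end{lemma}

\begin{proof}
Condition on the earlier blocks, which fixes $x_b$. Let $f$ be the average of the $L$ rewards in block $b$. It is a reward and does not depend on the learner's random choices.

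Given $s$ and the list, each entry $S$ is played in a uniformly random round of the block, so its observed value has mean $f(S)$. This has two consequences. First, $y_j^+-y_j^-$ has conditional mean $f(j\mid C_j\cap X_s)$, so $\E\wh g_b$ is the vector $g$ of \eqref{eq:gain}. Second, the block earns at least $(L-2n)\,\E f(A)\ge L\,\E f(A)-2n$ in expectation. By Theorem~\ref{thm:linear} with $N=kL$, the conditional regret of the block is at most
\[
L\bigl(\alpha f(O)-\E f(A)\bigr)+2n\le L\ip{\1_O-x_b}{\E\wh g_b}+k+2n.
\]
Use $k\le n$ and remove the conditioning.
\end{proof}

\subsection{Regret Analysis}

The following bound is the usual one for multiplicative weights. It holds on every sample path, so the dependence of $\wh g_b$ on $x_b$ is harmless.

\begin{lemma}
\label{lem:hedge}
For every base $O$,
\[
\sum_{b=1}^M\ip{\1_O-x_b}{\wh g_b}\le\frac{k\log n}{\eta}+\eta kM.
\]
\end{lemma}

\begin{proof}
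By \eqref{eq:pythagoras}, the inequality $e^a\le1+a+a^2$ for $|a|\le1$, and $x_b(\U)=k$,
\begin{align*}
D(\1_O,x_{b+1})-D(\1_O,x_b)
&\le-\eta\ip{\1_O}{\wh g_b}+\sum_{j\in\U}x_{b,j}\bigl(e^{\eta\wh g_{b,j}}-1\bigr)\\
&\le-\eta\ip{\1_O-x_b}{\wh g_b}+\eta^2k.
\end{align*}
Sum over $b$, and use $D\ge0$ and $D(\1_O,x_1)\le D(\1_O,\1_{\U}/n)=k\log n-k+1\le k\log n$.
\end{proof}

\begin{theorem}
\label{thm:regret}
Let $\gamma=(nk^2\log(en)/T)^{1/3}$. If $\gamma<1$, then Algorithm~\ref{alg:main} with $L=\lceil2n/\gamma\rceil$ and $\eta=\gamma/k$ satisfies
\[
\Reg(T)\le6\gamma T=6\bigl(nk^2\log(en)\bigr)^{1/3}T^{2/3}.
\]
If $\gamma\ge1$, playing $A_0$ in every round satisfies the same bound.
\end{theorem}

\begin{proof}
The regret never exceeds $T$, which settles the case $\gamma\ge1$. Let $\gamma<1$. Then $2n\le2n/\gamma\le L\le3n/\gamma$ and $\eta\le1$, so the parameters are admissible.

Let $O$ be a best base in hindsight. It is deterministic because the rewards are fixed in advance. Sum Lemma~\ref{lem:block} over the blocks, apply Lemma~\ref{lem:hedge}, and charge at most $L$ for the leftover rounds:
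\[
\Reg(T)\le L+3nM+\frac{kL\log n}{\eta}+\eta kLM
\le\frac{3nT}{L}+\frac{kL\log(en)}{\eta}+\eta kT.
\]
The second inequality uses $LM\le T$ and $L\le kL/\eta$. The three terms on the right are at most $\tfrac32\gamma T$, $3nk^2\log(en)/\gamma^2=3\gamma T$, and $\gamma T$, respectively.
\end{proof}

Together with the feasibility and running time established above, this proves Theorem~\ref{thm:main}.

\begin{remark}
Algorithm~\ref{alg:main} does its computation between blocks. To spread it evenly, play $A_0$ for one initial block and then run two independent copies, with the same $L$ and $\eta$, on alternate blocks. Each copy prepares its next list during the block before its turn. The proof above bounds the regret of each copy against any fixed base by $6\gamma T$, and the initial block costs at most $L\le3\gamma T$. The regret is thus still $O(\gamma T)$, and every single round takes $\poly(n)$ time.
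\end{remark}

\begin{thebibliography}{99}

\bibitem[Awerbuch and Kleinberg(2008)]{awerbuch2008}
B.~Awerbuch and R.~Kleinberg.
Online linear optimization and adaptive routing.
\emph{Journal of Computer and System Sciences}, 74(1):97--114, 2008.

\bibitem[Brualdi(1969)]{brualdi1969}
R.~A. Brualdi.
Comments on bases in dependence structures.
\emph{Bulletin of the Australian Mathematical Society}, 1(2):161--167, 1969.

\bibitem[C{\u a}linescu et~al.(2011)]{calinescu2011}
G.~C{\u a}linescu, C.~Chekuri, M.~P{\'a}l, and J.~Vondr{\'a}k.
Maximizing a monotone submodular function subject to a matroid constraint.
\emph{SIAM Journal on Computing}, 40(6):1740--1766, 2011.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{cesabianchi2006}
N.~Cesa-Bianchi and G.~Lugosi.
\emph{Prediction, Learning, and Games}.
Cambridge University Press, 2006.

\bibitem[Filmus and Ward(2014)]{filmusward2014}
Y.~Filmus and J.~Ward.
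Monotone submodular maximization over a matroid via non-oblivious local search.
\emph{SIAM Journal on Computing}, 43(2):514--542, 2014.

\bibitem[Ganz~Rozenman et~al.(2026)]{ganz2026}
A.~Ganz~Rozenman, A.~Kulik, R.~Schwartz, and M.~Singh.
A Poisson process for submodular maximization.
In \emph{STOC}, pages 2152--2163, 2026.

\bibitem[Koolen et~al.(2010)]{koolen2010}
W.~M. Koolen, M.~K. Warmuth, and J.~Kivinen.
Hedging structured concepts.
In \emph{COLT}, 2010.

\bibitem[Kulik et~al.(2026)]{kulik2026}
A.~Kulik, T.~Oliveira, R.~Schwartz, and M.~Singh.
If it is good then drop it -- a spiteful Poisson process for submodular maximization.
arXiv:2608.05062, 2026.

\bibitem[Nikolaou and Terzi(2026)]{nikolaou2026}
I.~Nikolaou and E.~Terzi.
Efficient online submodular maximization with bandit feedback.
arXiv:2611.11808, 2026.

\bibitem[Pedramfar and Aggarwal(2024)]{pedramfar2024}
M.~Pedramfar and V.~Aggarwal.
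From linear to linearizable optimization: A novel framework with applications to stationary and non-stationary DR-submodular optimization.
In \emph{NeurIPS}, 2024.

\bibitem[Quinn and Aggarwal(2026)]{quinn2026}
C.~J. Quinn and V.~Aggarwal.
Approximation regret for combinatorial bandits via feasible linearizations.
arXiv:2612.26992, 2026.

\bibitem[Streeter and Golovin(2008)]{streeter2008}
M.~Streeter and D.~Golovin.
An online algorithm for maximizing submodular functions.
In \emph{NeurIPS}, pages 1577--1584, 2008.

\bibitem[Suehiro et~al.(2012)]{suehiro2012}
D.~Suehiro, K.~Hatano, S.~Kijima, E.~Takimoto, and K.~Nagano.
Online prediction under submodular constraints.
In \emph{ALT}, pages 260--274, 2012.

\bibitem[Wan and Zhang(2026)]{wanzhang2026}
Z.~Wan and Z.~Zhang.
Bandit submodular maximization under matroid constraints: Learning compressed exchange policy.
arXiv:2608.24627, 2026.

\bibitem[Wan et~al.(2023)]{wan2023}
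Z.~Wan, J.~Zhang, W.~Chen, X.~Sun, and Z.~Zhang.
Bandit multi-linear DR-submodular maximization and its applications on adversarial submodular bandits.
In \emph{ICML}, pages 35491--35524, 2023.

\bibitem[Zhang et~al.(2019)]{zhang2019}
M.~Zhang, L.~Chen, H.~Hassani, and A.~Karbasi.
Online continuous submodular maximization: From full-information to bandit feedback.
In \emph{NeurIPS}, 2019.

\bibitem[Zhang et~al.(2022)]{zhang2022}
Q.~Zhang, Z.~Deng, Z.~Chen, H.~Hu, and Y.~Yang.
Stochastic continuous submodular maximization: Boosting via non-oblivious function.
In \emph{ICML}, 2022.

\end{thebibliography}

\end{document}
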